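# Point Identification of LATE with Two Binary Instruments That Both Violate Exclusion and Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2023) identifies the local average treatment effect (LATE) from two binary instruments. The first must be monotone and conditionally independent of compliance type, and the second must satisfy the exclusion restriction. This paper removes all three requirements while keeping both instruments binary. The second instrument may shift the outcome by an unknown amount that depends on type and treatment. Under a tail condition, which is vacuous when that instrument is excluded, Wang's conclusion holds for arbitrary shifts. If the shifts differ across types and the outcome distributions satisfy a generic shape condition, LATE is point identified even when defiers are present and both instruments are correlated with type. No parametric distribution is assumed. Counterexamples show that the tail and shape conditions cannot be deleted, and a $\sqrt N$-consistent estimator is provided.

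## 1 Introduction

An instrumental variable identifies the average treatment effect for compliers when it satisfies exclusion, monotonicity, and independence (Imbens and Angrist, 1994; Angrist, Imbens, and Rubin, 1996). Wang (2023) shows that two binary instruments can share these requirements. The first, $Z$, may affect the outcome directly, provided its mean direct effect is common to the compliance types. The second, $W$, need not be monotone.

Three strong restrictions remain in that result. There are no defiers with respect to $Z$, the instrument $Z$ is independent of type given $W$, and $W$ has no direct effect. Wang leaves open what can be learned when both instruments violate exclusion.

This paper answers that question when the direct effect of $W$ is a location shift, which may differ by type and treatment. Theorem 1 first shows that exclusion of $W$ can be dropped, subject only to a tail condition. It then shows that heterogeneity in the shifts is a source of identification. When the shifts differ across types and the outcome distributions have distinct shapes, neither monotonicity nor independence between instruments and types is needed. The data determine whether defiers exist, the share of each type, and LATE.

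The argument is as follows. Given the treatment and $Z$, the two values of $W$ yield two linear equations in two unknown moment generating functions. Such a system appears to place no restriction on its coefficients. When the shifts differ, however, its determinant vanishes along an arithmetic progression in the complex plane. At those points the equations must be proportional, which gives infinitely many restrictions on four unknown numbers. The same restrictions lead to an estimator.

As an example, consider a vaccine encouragement study like that of Hirano et al. (2000), run at two sites. Let $Z$ be the encouragement and $W$ the site. Encouragement may change other precautions, put some people off the vaccine, or be aimed at likely responders. The sites may differ in quality of care, and that difference may matter more for always takers than for compliers. All these features are allowed below.

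### 1.1 Related Literature

The closest work is Wang (2023), whose framework and restriction on the direct effect of $Z$ I retain. In principal stratification, Ding et al. (2011) and Jiang, Ding, and Geng (2016) use an excluded auxiliary variable in a similar way. The latter also obtain local identification without monotonicity from three or more trials. Wang, Zhou, and Richardson (2017) and Jiang and Ding (2021, Proposition 3) allow the auxiliary variable a direct effect under monotonicity, provided that effect does not interact with type. Here the interaction is allowed, two values suffice, and identification is global.

Other papers weaken the instrument conditions in different ways. De Chaisemartin (2017) allows defiers while keeping exclusion. Kédagni (2023) allows confounded types and uses an excluded proxy to obtain bounds, which reduce to a point under tail restrictions. Bruneel-Zupanc and Beyhum (2024) combine an excluded variable with an exogenous one. Diegert, Masten, and Poirier (2026) and Picchetti (2026) develop sensitivity analyses for several simultaneous violations.

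The paper also builds on the literature on finite mixtures. A covariate that moves only the mixture weights gives partial identification (Henry, Kitamura, and Salanié, 2014), or point identification under tail dominance (Jochmans, Henry, and Salanié, 2017). The idea that nonparallel location shifts identify a nonparametric mixture is due to Kitamura and Laage (2018), who also recover the components by inverting a system of transforms. They take limits in the transform domain, and their Assumptions 3.1 and 3.3 call for a continuous covariate and three covariate values, respectively. Working at the zeros of the determinant lets me use two covariate values, with mixture weights that may differ between them.

Section 2 describes the model and Section 3 gives the main result. Section 4 treats estimation, Section 5 gives an extension, and Section 6 concludes. All proofs are in the Appendix.

## 2 Heterogeneous Treatment Effects Model

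We observe a real outcome $Y$ and binary variables $(D,Z,W)$. The potential treatments $(D_1,D_0)$ satisfy $D=D_Z$. They define the type $G$: always taker (AT), never taker (NT), complier (CP), or defier (DF). As in Wang (2023), types refer to $Z$, and any influence of $W$ on treatment appears as dependence between $W$ and $G$.

The potential outcomes $Y_{d,z,w}$ are integrable. Put $Y_d=Y_{d,Z,W}$ and $Y=Y_D$. The target is
$$\mathrm{LATE}=E[Y_1-Y_0\mid \mathrm{CP}].$$
Write $\pi_g(z,w)=\Pr(G=g\mid Z=z,W=w)$ and $\mu_{g,d}(z,w)=E[Y_{d,z,w}\mid G=g]$.

**Assumption 1 (Instruments $Z$ and $W$).** For all $d,z,w\in\{0,1\}$:

(i) Direct effects of $Z$: $\mu_{g,d}(1,w)-\mu_{g,d}(0,w)=\rho_d$ for $g\in\{\mathrm{AT},\mathrm{NT},\mathrm{CP}\}$, where $\rho_d$ is unknown.

(ii) Direct effects of $W$: given $G=g$, $Y_{d,z,1}$ has the distribution of $Y_{d,z,0}+\gamma_{g,d}$, where $\gamma_{g,d}$ is unknown.

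(iii) Independence within type: $(Z,W)\perp Y_{d,z,w}\mid G$.

(iv) Overlap: $\Pr(Z=z,W=w)>0$, and $\pi_g(z,w)>0$ for $g\in\{\mathrm{AT},\mathrm{NT},\mathrm{CP}\}$. The function $\pi_{\mathrm{DF}}$ is either everywhere positive or identically zero.

Parts (i) and (iii) come from Wang (2023). Part (ii) replaces the exclusion of $W$, which is the case $\gamma_{g,d}=0$. It restricts distributions only, so individual direct effects may vary. The instrument $Z$ may change the shape of the outcome distribution in any way.

A *structure* is a joint distribution of the potential outcomes and $(G,Z,W)$. A parameter is point identified in a model if any two structures in that model with the same distribution of $(Y,D,Z,W)$ give it the same value.

## 3 Identifying LATE When Neither Instrument Is Excluded

Call the event $\{D=d,Z=z\}$ the *cell* $(d,z)$. Each cell contains at most two types:

| | $Z=1$ | $Z=0$ |
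|---|---|---|
| $D=1$ | AT, CP | AT, DF |
| $D=0$ | NT, DF | NT, CP |

Fix a cell and suppress $(d,z)$ in the notation. The data determine
$$m_w(s)=E[e^{sY}\mathbf 1\{D=d\}\mid Z=z,W=w],\qquad I=\{\sigma\in\mathbb R:m_0(\sigma)<\infty\}.$$
The interval $I$ contains zero. For each type $g$ present in the cell, define
$$r_g=\frac{\pi_g(z,1)}{\pi_g(z,0)},\qquad u_g(s)=r_ge^{\gamma_{g,d}s},\qquad P_g(s)=\pi_g(z,0)E[e^{sY_{d,z,0}}\mid G=g].$$

In a two-type cell, number the types 1 and 2 and write $\gamma_1,\gamma_2$ for their shifts. For complex $s$ with $\operatorname{Re}s\in I$, Assumption 1 gives
$$m_0=P_1+P_2,\qquad m_1=u_1P_1+u_2P_2. \tag{1}$$
If $h=\gamma_2-\gamma_1\ne0$, then $u_1(s)=u_2(s)$ exactly at the points
$$s_k=\sigma^*+\frac{2\pi i k}{h}\quad(k\in\mathbb Z),\qquad \sigma^*=\frac{\log(r_1/r_2)}{h}. \tag{2}$$
I call $\sigma^*$ the *crossing point*.

**Assumption 2 (Tails).** In each two-type cell with $\gamma_1\ne\gamma_2$, the crossing point belongs to $I$.

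This holds whenever $Y$ has an everywhere finite moment generating function, for instance when $Y$ is bounded or has Gaussian tails. It is vacuous when the direct effect of $W$ is common to all types.

The next two assumptions are alternatives. The first collects Wang's remaining conditions.

**Assumption 3 (Monotone design).** There are no defiers, $Z\perp G\mid W$, $r_{\mathrm{AT}}\ne r_{\mathrm{CP}}$, and $r_{\mathrm{NT}}\ne r_{\mathrm{CP}}$.

The second needs a definition. Call a sequence $(p_k)_{k\ge0}$ *simple* if $p_k=ae^{ik\alpha}+be^{ik\beta}$ for some real $a,b,\alpha,\beta$. Two distributions with moment generating functions $L_1,L_2$ have *distinct shapes* if
$$p_kL_1(\sigma+ik\tau)+q_kL_2(\sigma+ik\tau)=0\ \text{ for all }k\ge0\quad\Longrightarrow\quad p\equiv q\equiv0, \tag{3}$$
whenever $p,q$ are simple, $\tau>0$, and both transforms are finite at the real number $\sigma$.

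**Assumption 4 (Heterogeneity).**

(i) The numbers $\gamma_{\mathrm{AT},1},\gamma_{\mathrm{CP},1},\gamma_{\mathrm{DF},1}$ are distinct, and so are $\gamma_{\mathrm{NT},0},\gamma_{\mathrm{CP},0},\gamma_{\mathrm{DF},0}$. The defier terms are omitted if there are no defiers.

(ii) In each two-type cell, the two distributions of $Y_{d,z,0}$ have distinct shapes.

Assumption 4 places no restriction on the type shares. Its first part serves as the relevance condition for $W$, and Proposition 1 shows that its second part is generic.

**Theorem 1.** *Under Assumptions 1–2, the type shares, the outcome distribution and shift of each type in each cell, the direct effects $(\rho_1,\rho_0)$, and LATE are point identified in each of the following models:*

*(a) Assumption 3 holds.*

*(b) Assumption 4 holds.*

*(c) $Z\perp G\mid W$ and at least one of Assumptions 3 and 4 holds, but it is not known which.*

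*In each case,*
$$\begin{aligned}\mathrm{LATE}={}&\mu_{\mathrm{CP},1}(1,0)-\mu_{\mathrm{CP},0}(0,0)-\rho_1\Pr(Z=0\mid\mathrm{CP})-\rho_0\Pr(Z=1\mid\mathrm{CP})\\&+(\gamma_{\mathrm{CP},1}-\gamma_{\mathrm{CP},0})\Pr(W=1\mid\mathrm{CP}).\end{aligned}\tag{4}$$

Apart from boundary cases in which a type share vanishes, Theorem 1 of Wang (2023) is the special case $\gamma\equiv0$ of part (a). In that part the compliers' shift has a closed form, obtained from the real zero of an observed function.

Part (b) allows both instruments to violate exclusion, monotonicity, and independence from type. It rests on the restrictions
$$m_1(s_k)=u_1(s_k)\,m_0(s_k),\qquad k=0,1,2,\dots, \tag{5}$$
which follow from (1)–(2) and involve no unknown distribution.

**Proposition 1.**

*(i) Suppose that, for each $\sigma$ at which both are finite, $L_1(\sigma+it)$ and $L_2(\sigma+it)$ are nonzero for large $t$ and the modulus of their ratio tends to $0$ or $\infty$ as $t\to\infty$. Then the shapes are distinct.*

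*(ii) Let $F_1,F_2$ be any distributions, possibly equal, with everywhere finite moment generating functions. Let $F_j^\lambda$ be the probability distribution proportional to $F_j+\sum_{l=1}^{11}\lambda_{jl}\mathcal N(0,l)$. Then $F_1^\lambda$ and $F_2^\lambda$ have distinct shapes for Lebesgue almost every $\lambda\in(0,\infty)^{22}$.*

Part (i) adapts a condition of Teicher (1963) and Kitamura and Laage (2018, Assumption 3.4). It covers normal distributions with unequal variances and gamma distributions with unequal shape parameters. Part (ii) shows that the condition survives or is restored under almost every perturbation of the stated form, however small. The condition fails for integer-valued outcomes, so Theorem 1(b) is aimed at continuous ones.

**Proposition 2.** *Theorem 1(a) is false without Assumption 2, and Theorem 1(b) is false without Assumption 4(ii).*

## 4 Estimation

This section estimates LATE in model (b) from an i.i.d. sample of size $N$. Let $\hat m_w$ be the sample analogue of $m_w$.

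Classify a cell as having one type if $\log(\hat m_1/\hat m_0)$ is uniformly within $N^{-1/4}$ of some affine function on $[-1,1]$. In such a cell, sample frequencies and means estimate all the required quantities.

In any other cell, let $\theta=(\log r_1,\gamma_1,\log r_2,\gamma_2)$ range over a compact set $\Theta\subset\{\gamma_2>\gamma_1\}$. Regard $u_j$, $h$, $\sigma^*$, and $s_k$ as functions of $\theta$. Let $\hat\xi$ be the derivative of $\log(\hat m_1/\hat m_0)$, and set
$$\hat T(\theta)=\sum_{k\ge0}2^{-k}\bigl|\hat m_1(s_k)-u_1(s_k)\hat m_0(s_k)\bigr|^2+\operatorname{dist}\bigl(\hat\xi(\sigma^*),[\gamma_1,\gamma_2]\bigr)^2 .$$
The population criterion can have several zeros, and the true one has the largest gap $h$. Accordingly, define
$$\hat H=\max\{h(\theta):\theta\in\Theta,\ \hat T(\theta)\le\min\nolimits_\Theta\hat T+N^{-1/2}\},$$
and let $\hat\theta$ minimize $\hat T$ over $\{\theta\in\Theta:h(\theta)\ge3\hat H/4\}$. Then put
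$$\hat P_2=\frac{\hat m_1-\hat u_1\hat m_0}{\hat u_2-\hat u_1},\qquad \hat P_1=\hat m_0-\hat P_2 .$$
The estimated shares of component $j$ are $\hat P_j(0)$ and $\hat r_j\hat P_j(0)$. Its estimated mean at $W=0$ is $\hat P_j'(0)/\hat P_j(0)$.

For each $d$, choose one component from each of the cells $(d,0)$ and $(d,1)$ so that their estimated shifts are closest. Label this pair AT if $d=1$ and NT if $d=0$. The table in Section 3 gives the other labels. Differences of means within the two pairs estimate $(\rho_1,\rho_0)$, and substitution in (4) gives $\widehat{\mathrm{LATE}}$.

**Proposition 3.** *Let Assumptions 1 and 4 hold, with $E[e^{c|Y|}]<\infty$ for all $c$. In each two-type cell, suppose that the true value $\theta_0$ is interior to $\Theta$, that $r_1\ne r_2$, and that no nonzero $(a_1,b_1,a_2,b_2)\in\mathbb R^4$ satisfies*
$$(a_1+b_1s_k)P_1(s_k)+(a_2+b_2s_k)P_2(s_k)=0\quad\text{for all }k\ge0 \tag{6}$$
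*at $\theta_0$. Then $\sqrt N(\widehat{\mathrm{LATE}}-\mathrm{LATE})$ converges to a centered normal distribution.*

The condition on (6) is a Jacobian rank condition. It holds for normal components with unequal variances, because one of the ratios $P_1(s_k)/P_2(s_k)$ and $P_2(s_k)/P_1(s_k)$ then decays faster than any power of $k$. The limit is pointwise, and I make no uniformity claim as the shifts approach one another.

## 5 Extension

When defiers are present, Theorem 1 needs heterogeneous direct effects of $W$. This section allows defiers with arbitrary shifts, including zero, and needs no tail condition. In exchange, $Z$ must be conditionally independent of type, and its direct effect on always takers and never takers must be a location shift. The latter holds in Wang's example $Y_{d,z}=\rho_dz+u_d$.

**Assumption 5 (Location effects of $Z$).**

(i) All four types are present and $Z\perp G\mid W$. The ratios $r_{\mathrm{AT}},r_{\mathrm{CP}},r_{\mathrm{DF}}$ are distinct, and so are $r_{\mathrm{NT}},r_{\mathrm{CP}},r_{\mathrm{DF}}$.

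(ii) Given AT, $Y_{1,1,0}$ has the distribution of $Y_{1,0,0}+\rho_1$. Given NT, $Y_{0,1,0}$ has the distribution of $Y_{0,0,0}+\rho_0$.

(iii) For each $d$, the outcome characteristic functions of the three types observed with $D=d$ satisfy no nontrivial linear relation whose coefficients are finite sums $\sum_j c_je^{ia_jt}$ with real $a_j$.

Part (iii) holds, for example, for three normal distributions with different variances.

**Theorem 2.** *Under Assumptions 1 and 5, all the quantities in Theorem 1 are point identified, and (4) holds.*

## 6 Conclusion

Two binary instruments can point identify LATE even when both have direct effects, neither is monotone, and both are correlated with compliance type. The main restrictions that remain are independence within type, a common mean direct effect of the first instrument, and a location form for the direct effect of the second.

Two questions are left open. One is whether similar results hold when the second instrument also changes the scale of the outcome. The other is how to conduct inference when the shifts are nearly equal across types.

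## References

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association*, 91:444–455.

Bruneel-Zupanc, C. and Beyhum, J. (2024). Identification with possibly invalid IVs. arXiv:2401.03990.

de Chaisemartin, C. (2017). Tolerating defiance? Local average treatment effects without monotonicity. *Quantitative Economics*, 8:367–396.

Diegert, P., Masten, M. A., and Poirier, A. (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.

Ding, P., Geng, Z., Yan, W., and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. *Journal of the American Statistical Association*, 106:1578–1591.

Henry, M., Kitamura, Y., and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5:123–144.

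Hirano, K., Imbens, G. W., Rubin, D. B., and Zhou, X.-H. (2000). Assessing the effect of an influenza vaccine in an encouragement design. *Biostatistics*, 1:69–88.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62:467–475.

Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. *Statistical Science*, 36:493–508.

Jiang, Z., Ding, P., and Geng, Z. (2016). Principal causal effect identification and surrogate end point evaluation by multiple trials. *Journal of the Royal Statistical Society, Series B*, 78:829–848.

Jochmans, K., Henry, M., and Salanié, B. (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory*, 33:610–635.

Kédagni, D. (2023). Identifying treatment effects in the presence of confounded types. *Journal of Econometrics*, 234:479–511.

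Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34:1265–1269.

Wang, L., Zhou, X.-H., and Richardson, T. S. (2017). Identification and estimation of causal effects with outcomes truncated by death. *Biometrika*, 104:597–612.

Wang, R. (2023). Point identification of LATE with two imperfect instruments. arXiv:2303.13795.

## A Appendix

### A.1 Proof of Theorem 1

The following lemma describes the solutions of (5).

**Lemma 1.** *Consider a two-type cell with distinct shapes and $h=\gamma_2-\gamma_1>0$.*

*(i) There are no $\tilde r>0$ and $\tilde\gamma\in\mathbb R$ with $m_1(s)=\tilde re^{\tilde\gamma s}m_0(s)$ on the imaginary axis.*

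*(ii) Let $\tilde u_j(s)=\tilde r_je^{\tilde\gamma_js}$ for $j=1,2$, with $\tilde r_j>0$, gap $\tilde h=\tilde\gamma_2-\tilde\gamma_1>0$, and crossing point $\tilde\sigma\in I$. Put $\tilde s_k=\tilde\sigma+2\pi ik/\tilde h$. If $m_1(\tilde s_k)=\tilde u_1(\tilde s_k)m_0(\tilde s_k)$ for all $k\ge0$, then there are integers $n\ge1$ and $l$ such that*
$$\tilde\sigma=\sigma^*,\qquad \tilde u_1(\sigma^*)=u_1(\sigma^*),\qquad \tilde h=h/n,\qquad\tilde\gamma_1=\gamma_1+l\tilde h .$$

*Proof.* Let $\tilde u(s)=\tilde re^{\tilde\gamma s}$. Suppose that $m_1=\tilde um_0$ at the points $\sigma+ik\tau$, $k\ge0$, where $\sigma\in I$ and $\tau>0$. By (1),
$$(u_1-\tilde u)P_1+(u_2-\tilde u)P_2=0$$
at those points. Both coefficient sequences are simple, and each $P_j$ is a positive multiple of a moment generating function. Hence (3) gives $u_1=u_2=\tilde u$ at all those points.

For (i), take $\sigma=0$ and $\tau=\pi/h$. The case $k=0$ gives $r_1=r_2$. The case $k=1$ then gives $e^{i\pi}=1$, a contradiction.

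For (ii), take $\sigma=\tilde\sigma$, $\tau=2\pi/\tilde h$, and $\tilde u=\tilde u_1$. The case $k=0$ gives the first two conclusions. Dividing the case $k=1$ by the case $k=0$ gives
$$e^{2\pi i\gamma_1/\tilde h}=e^{2\pi i\gamma_2/\tilde h}=e^{2\pi i\tilde\gamma_1/\tilde h},$$
which gives the other two. ∎

**Reduction.** It suffices to identify $u_g$, and $P_g$ on the imaginary axis, for every type in every cell. Indeed, $\pi_g(z,0)=P_g(0)$ and $\pi_g(z,1)=r_gP_g(0)$. The characteristic function of $Y_{d,z,0}$ given $G=g$ is $P_g(it)/P_g(0)$.

For each $z$, every type appears in one of the cells $(0,z)$ and $(1,z)$. So all shares are identified, and Bayes' rule gives the distribution of $(Z,W)$ among compliers. Moreover,
$$\rho_1=\mu_{\mathrm{AT},1}(1,0)-\mu_{\mathrm{AT},1}(0,0),\qquad \rho_0=\mu_{\mathrm{NT},0}(1,0)-\mu_{\mathrm{NT},0}(0,0).$$
Assumption 1(i)–(ii) gives
$$\begin{aligned}\mu_{\mathrm{CP},1}(z,w)&=\mu_{\mathrm{CP},1}(1,0)-\rho_1(1-z)+\gamma_{\mathrm{CP},1}w,\\ \mu_{\mathrm{CP},0}(z,w)&=\mu_{\mathrm{CP},0}(0,0)+\rho_0z+\gamma_{\mathrm{CP},0}w.\end{aligned}$$
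By Assumption 1(iii), LATE is the average of the difference of these two expressions over $(Z,W)$ given CP. This proves (4).

In a one-type cell, $P_g=m_0$ and $u_g=m_1/m_0$ near zero on the imaginary axis, so both are identified.

**Part (a).** Assumption 3 gives
$$\pi_{\mathrm{AT}}(z,w)=\Pr(D=1\mid Z=0,W=w),\qquad \pi_{\mathrm{NT}}(z,w)=\Pr(D=0\mid Z=1,W=w). \tag{7}$$
Thus every $r_g$ is identified and does not depend on $z$. The cell $(1,0)$ contains only always takers, so it identifies $u_{\mathrm{AT}}$. In the cell $(1,1)$, the function
$$\Delta=m_1-u_{\mathrm{AT}}m_0=(u_{\mathrm{CP}}-u_{\mathrm{AT}})P_{\mathrm{CP}}$$
is therefore identified.

Recall that $P_{\mathrm{CP}}>0$ on $I$ and that $r_{\mathrm{CP}}\ne r_{\mathrm{AT}}$. If $\gamma_{\mathrm{CP},1}=\gamma_{\mathrm{AT},1}$, then $\Delta$ has no zero in $I$. Otherwise, Assumption 2 implies that it has exactly one zero $\sigma^*$ in $I$. In that case $\sigma^*\ne0$ and
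$$\gamma_{\mathrm{CP},1}=\gamma_{\mathrm{AT},1}+\frac{\log(r_{\mathrm{AT}}/r_{\mathrm{CP}})}{\sigma^*}.$$
The data distinguish the two cases, so $u_{\mathrm{CP}}$ is identified.

On the imaginary axis $|u_{\mathrm{CP}}|\ne|u_{\mathrm{AT}}|$. Hence $P_{\mathrm{CP}}=\Delta/(u_{\mathrm{CP}}-u_{\mathrm{AT}})$ and $P_{\mathrm{AT}}=m_0-P_{\mathrm{CP}}$ are identified there. The same argument applies to the cells $(0,1)$ and $(0,0)$, with NT in place of AT.

**Part (b).** Take two observationally equivalent structures in the model, and mark the second with tildes.

*Step 1: the number of types.* A one-type cell satisfies the identity ruled out in Lemma 1(i). So the two structures have the same number of types in each cell, and they agree on whether defiers exist.

*Step 2: the gap.* In a two-type cell, number the types of each structure by increasing shift. Both structures satisfy (5), by Assumption 2. Lemma 1(ii) shows that $h/\tilde h$ is a positive integer. Exchanging the structures shows that $\tilde h/h$ is one too, so $\tilde h=h$. With $x(s)=e^{h(s-\sigma^*)}$, the lemma now gives
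$$u_2=xu_1,\qquad\tilde u_1=x^lu_1,\qquad\tilde u_2=x^{l+1}u_1$$
for some integer $l$.

*Step 3: $l=0$.* Computing $m_1/u_1-m_0$ in each structure yields
$$(x-1)P_2=(x^l-1)\tilde P_1+(x^{l+1}-1)\tilde P_2 .$$
Divide by $x-1$ and let $s\to\sigma^*$ along the line $\operatorname{Re}s=\sigma^*$. The transforms are continuous on that line by dominated convergence, so
$$P_2(\sigma^*)=l\tilde P_1(\sigma^*)+(l+1)\tilde P_2(\sigma^*)=l\,m_0(\sigma^*)+\tilde P_2(\sigma^*).$$
Both $P_2(\sigma^*)$ and $\tilde P_2(\sigma^*)$ lie strictly between $0$ and $m_0(\sigma^*)$. Hence $l=0$, and $\tilde u_j=u_j$ for $j=1,2$.

*Step 4: the components.* By (1), $P_2=(m_1-u_1m_0)/(u_2-u_1)=\tilde P_2$ on the imaginary axis outside a discrete set. Continuity extends the equality to the whole axis, and $P_1=\tilde P_1$ follows.

*Step 5: the labels.* By Assumption 4(i), exactly one shift occurs in both cells $(1,0)$ and $(1,1)$, and it belongs to the always takers. Any other component is CP in $(1,1)$ and DF in $(1,0)$. Likewise, the shift common to $(0,0)$ and $(0,1)$ belongs to the never takers, which determines the remaining labels. The two structures therefore agree on every $u_g$ and $P_g$.

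**Part (c).** Take two observationally equivalent structures in model (c). If both satisfy Assumption 3, or both satisfy Assumption 4, part (a) or (b) applies. Suppose the first satisfies Assumption 3 and the second Assumption 4. The cell $(1,0)$ has one type in the first structure, so Lemma 1(i) shows that the second has no defiers. Since $Z\perp G\mid W$, both structures have the shares (7). The second therefore also satisfies Assumption 3, and part (a) applies. ∎

### A.2 Proof of Proposition 1

A simple sequence that tends to zero vanishes identically. Indeed, the Cesàro limit of $|p_k|^2$ is $a^2+b^2$ if $e^{i\alpha}\ne e^{i\beta}$, and $(a+b)^2$ otherwise.

(i) Suppose the relation in (3) holds. By symmetry, assume $L_2/L_1\to0$ on the line in question. Since $q$ is bounded, $p_k\to0$, so $p\equiv0$. Then $q_k=0$ for large $k$, so $q\equiv0$.

(ii) Normalizing constants do not affect (3), so we may use the transforms
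$$L_j^\lambda(s)=L_j(s)+\sum_{l=1}^{11}\lambda_{jl}e^{ls^2/2}.$$
Let $\eta\in\mathbb R^{10}$ list $\sigma$, $\tau$, and the eight parameters of $p$ and $q$. Suppose the relation in (3) holds with $p\not\equiv0$. Then $p_k\ne0$ infinitely often. The eleven sequences $p_k\exp\{l(\sigma+ik\tau)^2/2\}$ are linearly independent over $\mathbb C$, because the exponential factors have moduli $\exp\{l(\sigma^2-k^2\tau^2)/2\}$, which decay at different rates.

Consequently, for some set $K$ of eleven indices, the equations with $k\in K$ form an invertible linear system in $\lambda_1=(\lambda_{1l})_l$. Cramer's rule gives $\lambda_1=\psi_K(\eta,\lambda_2)$, where $\psi_K$ is smooth on the open subset of $\mathbb R^{21}$ on which the determinant is nonzero. Thus $\lambda$ lies in the image of the smooth map $(\eta,\lambda_2)\mapsto(\operatorname{Re}\psi_K(\eta,\lambda_2),\lambda_2)$. This image has measure zero in $\mathbb R^{22}$. There are countably many sets $K$, and the case $q\not\equiv0$ is symmetric. ∎

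### A.3 Proof of Proposition 2

In both examples there are no defiers, $Z\perp W$, and $\Pr(Z=1)=1/2$. Shares are listed in the order (AT, CP, NT). To satisfy Assumption 1, complete the unobserved potential outcomes as follows. For compliers, set $Y_{1,0,w}=Y_{1,1,w}-\rho_1$ and $Y_{0,1,w}=Y_{0,0,w}+\rho_0$. For always takers set $Y_{0,z,w}=\rho_0z$, and for never takers set $Y_{1,z,w}=\rho_1z$.

*Tails.* Let $\Pr(W=1)=1/2$, with shares $(0.4,0.1,0.5)$ at $W=0$ and $(0.4,0.2,0.4)$ at $W=1$, for both values of $Z$. Then Assumption 3 holds. Let $f(y)=e^{-|y|}/2$ and $0<h\le\log2$.

In the first structure, all outcome densities at $W=0$ equal $f$, and the only nonzero shift is $\gamma_{\mathrm{CP},1}=h$. By (4), $\mathrm{LATE}=2h/3$.

In the second structure, all shifts are zero. In the cell $(1,1)$, compliers have density $\tilde f=2f(\cdot-h)-f$ and always takers have density $(5f-\tilde f)/4$. These are densities because $1/2\le f(y-h)/f(y)\le2$ implies $0\le\tilde f\le3f$. Their means are $2h$ and $-h/2$. The other cells are unchanged, so $\rho_1=-h/2$ and $\mathrm{LATE}=9h/4$.

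In the cell $(1,1)$, both structures produce the subdensity $0.5f$ at $W=0$ and $0.4f+0.2f(\cdot-h)$ at $W=1$. They are therefore observationally equivalent. The first has $I=(-1,1)$ and $\sigma^*=-(\log2)/h$, so this construction works for exactly those $h>0$ that violate Assumption 2.

*Shapes.* Let $\Pr(W=1)=1/4$. In the first structure, the shares are always $(0.4,0.2,0.4)$. In the cell $(1,1)$, always takers have distribution $\mathcal N(1,1)$ and compliers have $\mathcal N(2w,1)$. Fill the other cells with normal distributions so that $\rho_1=\rho_0=0$ and $\gamma_{\mathrm{NT},0}\ne\gamma_{\mathrm{CP},0}$.

For the second structure, change the shares at $Z=1$ to $(0.2,0.4,0.4)$. Change the complier distribution in the cell $(1,1)$ to $\tfrac12\mathcal N(w,1)+\tfrac12\mathcal N(w+1,1)$.

For $w=0,1$, both structures produce $0.4\,\mathcal N(1,1)+0.2\,\mathcal N(2w,1)$ in that cell, and they agree in the other cells. Both satisfy Assumptions 1, 2, and 4(i), and they have the same $E[Y_0\mid\mathrm{CP}]$. However, $E[Y_1\mid\mathrm{CP}]$ is $1/2$ in the first and $3/4$ in the second. ∎

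### A.4 Proof of Proposition 3

Here $I=\mathbb R$ and all transforms are entire. Statements about sample quantities hold with probability tending to one.

*Classification.* The bound
$$\sup_{[-1,1]}|\hat m_w-m_w|\le|\hat m_w(0)-m_w(0)|+\int_{-1}^1|\hat m_w'-m_w'|$$
and finiteness of second moments show that the left side is $O_p(N^{-1/2})$. By analytic continuation and Lemma 1(i), $\log(m_1/m_0)$ is affine on $[-1,1]$ exactly in the one-type cells. Thus every cell is classified correctly.

*Consistency.* Fix a two-type cell. Let $\mathcal H$ be the real Hilbert space of complex sequences with squared norm $\sum_k2^{-k}|x_k|^2$. Let $\hat e(\theta)\in\mathcal H$ be the sequence of residuals in $\hat T$, and let $e$, $\xi$, and $T$ be the population versions of $\hat e$, $\hat\xi$, and $\hat T$.

The sequence $\hat e$ is a difference of two subsample means. On a compact neighborhood of $\Theta$ in $\{h>0\}$, the $k$th coordinate of each summand and its first two derivatives in $\theta$ are bounded by $C(1+k)^2e^{C|Y|}$. Hence $\hat e$ and its derivative converge uniformly in probability, and $\|\hat e(\theta_0)\|=O_p(N^{-1/2})$ by (5). Also, $\hat\xi\to\xi$ uniformly on compact intervals, so $\hat T\to T$ uniformly on $\Theta$.

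Differentiating (1) at the true crossing point gives
$$\xi(\sigma^*)=\frac{\gamma_1P_1(\sigma^*)+\gamma_2P_2(\sigma^*)}{P_1(\sigma^*)+P_2(\sigma^*)}\in(\gamma_1,\gamma_2). \tag{8}$$
So the distance term in $\hat T$ vanishes on a neighborhood of $\theta_0$, and $\hat T(\theta_0)=O_p(N^{-1})$.

Write $h_0=h(\theta_0)$. By Lemma 1(ii), every zero of $T$ has gap $h_0/n$ for some integer $n\ge1$. If $n=1$, its interval of shifts is the true one translated by $lh_0$, and (8) forces $l=0$. Every zero other than $\theta_0$ therefore has gap at most $h_0/2$.

The set defining $\hat H$ contains $\theta_0$ and lies within any fixed neighborhood of the zeros of $T$. Thus $\hat H\ge h_0$ and $\hat H\to_p h_0$. The set $\{\theta\in\Theta:h\ge3\hat H/4\}$ then contains a neighborhood of $\theta_0$. It lies in the compact set $\{\theta\in\Theta:h\ge3h_0/4\}$, where $\theta_0$ is the only zero of $T$. Hence $\hat\theta\to_p\theta_0$.

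*Normality.* Write $u_j^\theta$ for the function $u_j$ at parameter value $\theta$. Since $u_1^\theta=u_2^\theta$ at $s_k(\theta)$,
$$e_k(\theta)=\sum_{j=1}^2\bigl(u_j^{\theta_0}-u_j^\theta\bigr)(s_k(\theta))\,P_j(s_k(\theta)).$$
The derivative $J$ of $e$ at $\theta_0$ therefore maps $(a_1,b_1,a_2,b_2)$ to $-u_1(s_k)$ times the left side of (6). So $J$ is injective. Expanding $\hat e(\hat\theta)$ in the first-order condition gives
$$\sqrt N(\hat\theta-\theta_0)=-(J^*J)^{-1}J^*\sqrt N\,\hat e(\theta_0)+o_p(1),$$
where $J^*$ is the adjoint of $J$. The vector $J^*\hat e(\theta_0)\in\mathbb R^4$ is a difference of subsample means with finite variances.

The estimated labels are correct by Assumption 4(i). Because $r_1\ne r_2$ and the shares of the types present are positive, $\widehat{\mathrm{LATE}}$ is locally a smooth function of the cell estimates $\hat\theta$, the sample moments $\hat m_w(0)$ and $\hat m_w'(0)$, and the frequencies of $(Z,W)$. The multivariate central limit theorem and the delta method complete the proof. ∎

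### A.5 Proof of Theorem 2

Take $d=1$ and abbreviate AT, CP, DF to $a,c,f$. Write $m_{zw}$ for $m_w$ in the cell $(1,z)$, $A$ for $P_a$ in the cell $(1,0)$, and $\rho$ for $\rho_1$. By Assumption 5(i)–(ii), on the imaginary axis,
$$\begin{aligned}m_{10}&=e^{\rho s}A+P_c,& m_{11}&=u_ae^{\rho s}A+u_cP_c,\\ m_{00}&=A+P_f,& m_{01}&=u_aA+u_fP_f.\end{aligned}\tag{9}$$
An observationally equivalent structure, marked with tildes, satisfies the same system with its own parameters. Eliminating its three unknown transforms gives
$$(\tilde u_f-\tilde u_a)(\tilde u_cm_{10}-m_{11})=e^{\tilde\rho s}(\tilde u_c-\tilde u_a)(\tilde u_fm_{00}-m_{01}).$$

Substitute (9) into this identity. By Assumption 5(iii), the coefficients of $P_c$, $P_f$, and $A$ vanish on the imaginary axis. They are entire, so they vanish on $\mathbb C$. The first two give
$$(\tilde u_f-\tilde u_a)(\tilde u_c-u_c)=0,\qquad(\tilde u_c-\tilde u_a)(\tilde u_f-u_f)=0.$$
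In each product the first factor is nonzero at $s=0$, so $\tilde u_c=u_c$ and $\tilde u_f=u_f$. The coefficient of $A$ then gives
$$e^{\rho s}(u_f-\tilde u_a)(u_c-u_a)=e^{\tilde\rho s}(u_c-\tilde u_a)(u_f-u_a). \tag{10}$$
At $s=0$ this reads $(\tilde r_a-r_a)(r_f-r_c)=0$, so $\tilde r_a=r_a$.

For $g\in\{c,f\}$, put $\ell_g=\log(r_a/r_g)$. These two numbers are nonzero and distinct. If $\gamma_g\ne\gamma_a$, the function $u_g-u_a$ has one real zero, which is simple and has reciprocal $(\gamma_g-\gamma_a)/\ell_g$. If $\gamma_g=\gamma_a$, it has no real zero and that expression is zero. The same holds with $\tilde u_a$ and $\tilde\gamma_a$. Summing the reciprocals of the real zeros on each side of (10), with multiplicity, gives
$$\frac{\gamma_f-\tilde\gamma_a}{\ell_f}+\frac{\gamma_c-\gamma_a}{\ell_c}=\frac{\gamma_c-\tilde\gamma_a}{\ell_c}+\frac{\gamma_f-\gamma_a}{\ell_f}.$$
Thus $(\gamma_a-\tilde\gamma_a)(1/\ell_f-1/\ell_c)=0$, so $\tilde\gamma_a=\gamma_a$.

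The functions $u_a,u_c,u_f$ are now identified. They have different moduli on the imaginary axis, so (1) determines the components in both cells. For $d=0$, replace AT by NT and interchange CP and DF. The reduction in Section A.1 completes the proof. ∎
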